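\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\T}{\mathbb{T}}

\title{A square-root sparsity threshold for computing the zero-norm penalized quantile regression estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper locates the sparsity at which the zero-norm penalized quantile regression estimator becomes intractable in a correctly specified model with $n$ observations, $p\ge n$ bounded covariates and $s$ active variables. For penalties of the usual order $\log p/n$, we prove that computing it is NP-hard under randomized reductions when $s\asymp n^{\alpha}$ with $1/2<\alpha<1$. This holds although the design is nearly a restricted isometry, the signal is arbitrarily strong and the true parameter is given to the algorithm. The result covers fixed designs with Gaussian noise at every rational quantile level other than the median, and i.i.d.\ sub-Gaussian designs with a skewed normal mixture noise at every rational level. The exponent $1/2$ is sharp. Under restricted strong convexity, independent sub-exponential errors with densities regular near zero, a minimal signal of order $\sqrt{\log p/n}$ and $n\gtrsim s^2\log p\log^2 n$, multi-stage convex relaxation returns an exact global minimizer after $O(\log 2s)$ linear programs with high probability.
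\end{abstract}

\section{Introduction}\label{sec1}

Best subset selection is NP-hard in the worst case \cite{Nat95}, and so are its concave surrogates \cite{Chen17}. Sparse least squares can remain hard under random noise if the design is badly conditioned \cite{ZWJ14}. The difficulty disappears when the sparse eigenvalues are well behaved and the signal exceeds the noise level. The global minimizer is then the oracle estimator, that is, the unpenalized fit on the true support \cite{ZZ12}, and a few convex programs find it \cite{Zhang13}. For random designs this needs only $n\gtrsim s\log p$.

\medskip

Much work has sought the same picture for the quantile regression (QR) of \cite{KB78}. Belloni and Chernozhukov \cite{BC11} analyzed the $\ell_1$ penalty. Wang, Wu and Li \cite{WWL12} showed that the oracle is a local minimizer for folded concave penalties. Fan, Xue and Zou \cite{FXZ14} reached it by the local linear approximation of \cite{ZL08}, provided that the signal dominates the error of an initial estimate. Tan, Wang and Zhou \cite{TWZ22} weakened the signal condition for random designs by smoothing the loss. Chen and Lee \cite{CL23} obtained risk bounds for the zero-norm penalty with a cap on the model size.

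\medskip

Zhang, Pan and Bi \cite{ZPB19} addressed the computation of the zero-norm penalized QR estimator itself. From an exact penalty reformulation they derived a multi-stage convex relaxation approach (MSCRA), with a semismooth Newton solver for its subproblems. Their analysis concerns fixed designs with restricted strong convexity (RSC), and it bounds the distance from the iterates to the true parameter. It leaves open whether this method, or any efficient one, computes the estimator.

\medskip

This work shows that the answer changes at $s\approx\sqrt n$. Our main result, Theorem \ref{thm-hard}, says that above this level the estimator with a subpolynomial penalty $n/\nu$ is NP-hard to compute, even approximately, for certain well-conditioned designs and smooth noise laws. Stronger signals do not help. The cause is a bias of order $s/n$ in the regression quantile. Such biases are familiar from incidental parameter problems \cite{NS48}, averaged regression quantiles \cite{VCC19} and under-coverage \cite{Bai21}. When $s\gg\sqrt n$, the bias exceeds the noise level and acts as a signal for the inactive variables. We shape this spurious signal so that selecting among those variables solves the maximum independent set problem.

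\medskip

Theorem \ref{thm-easy} gives the matching statement. When $s$ is below $\sqrt n$ by logarithmic factors, the MSCRA computes the estimator exactly for every bounded design with RSC, under regular light-tailed noise and a signal of order $\sqrt{\log p/n}$. The usual uniform expansion of the QR score does not reach this range, since its remainder $(s/n)^{3/4}$ is below $n^{-1/2}$ only for $s\ll n^{1/3}$; see \cite{HS00}. We use instead an exponential inequality that holds at the fitted quantile itself (Lemma \ref{lem-tilt}).

\medskip

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|X\|_{\max}$ is the largest absolute entry, and $\mathbf 1$ is a vector of ones. The rows of $X$ are $x_i^\T$, its columns are $X_j$, and $X_S$ collects the columns in $S$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the constants in the assumptions.

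\section{Zero-norm penalized quantile regression}\label{sec2}

Consider the model $y=X\beta^*+\varepsilon$ with $X\in\R^{n\times p}$ and $p\ge n\ge3$. Let $S$ be the support of $\beta^*$ and let $s=|S|\ge1$. For $\tau\in(0,1)$, put
\[
 \theta_\tau(z):=(\tau-\I_{\{z\le0\}})z,\qquad L(\beta):=\sum_{i=1}^n\theta_\tau(y_i-x_i^\T\beta).
\]
The estimator is a global minimizer of
\begin{equation}\label{prob}
 \min_{\beta\in\R^p}\Big\{\frac{\nu}{n}L(\beta)+\|\beta\|_0\Big\}.
\end{equation}
We write $\ell:=n/\nu$, so that \eqref{prob} amounts to minimizing $L(\beta)+\ell\|\beta\|_0$. The usual choice is $\ell\asymp\log p$. The \emph{capped problem} is \eqref{prob} with the constraint $\|\beta\|_0\le2s$. We denote by $\mathcal O$ the set of minimizers of $L$ among vectors supported on $S$. It need not be a singleton.

\begin{assumption}\label{as-X}
$\|X\|_{\max}\le B$, and $\|X\delta\|^2\ge\kappa n\|\delta\|^2$ for all $\delta$ in
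$\mathcal C:=\{\delta:\|\delta\|_1\le5\sqrt s\,\|\delta\|\}$.
\end{assumption}

This is a version of the RSC in \cite{ZPB19} that does not refer to the location of $S$. No upper eigenvalue bound is imposed.

\begin{assumption}\label{as-noise}
The $\varepsilon_i$ are independent, with densities $f_i$ and distribution functions $F_i$ satisfying $F_i(0)=\tau$. For some positive $\overline t,\underline f,\overline f$ and all $|z|\le\overline t$,
\[
 \underline f\le f_i(z)\le\overline f,\qquad |f_i(z)-f_i(0)|\le\overline f|z|.
\]
\end{assumption}

We call the noise \emph{sub-exponential} if also $\max_i\E\exp(|\varepsilon_i|/K_0)\le2$ for a constant $K_0$.

\section{Multi-stage convex relaxation approach}\label{sec3}

We study the method of \cite{ZPB19} with fixed tuning parameters and exactly solved subproblems.

\medskip
\noindent{\bf Algorithm 1 (MSCRA).} Choose $\lambda,\rho>0$, $a_0>1$ and $w^0\in[0,\frac12]^p$. For $k=1,2,\ldots$:
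\begin{enumerate}
\item Take any minimizer $\beta^k$ of $n^{-1}L(\beta)+\lambda\sum_j(1-w_j^{k-1})|\beta_j|$.
\item Set $w_j^k=\min\big[1,\max\big(0,\frac{(a_0+1)\rho|\beta_j^k|-2}{2(a_0-1)}\big)\big]$ for each $j$.
\end{enumerate}

\begin{remark}
Step 1 is a linear program. Of Step 2 we use only that $w_j^k\in[0,1]$ and
\begin{equation}\label{weights}
 w_j^k\le\tfrac12\ \text{ if }\rho|\beta_j^k|\le1,\qquad w_j^k=1\ \text{ if }\rho|\beta_j^k|\ge2 .
\end{equation}
The capped $\ell_1$ weights of \cite{Zhang13} are therefore covered as well.
\end{remark}

\section{Theoretical guarantees of Algorithm 1}\label{sec4}

The following theorem is proved in Appendix \ref{appB}.

\begin{theorem}\label{thm-easy}
Suppose that Assumptions \ref{as-X} and \ref{as-noise} hold. Let $C_0$ be a sufficiently large constant, depending only on $\tau$ and the constants in those assumptions (and on $K_0$ for part (c)). Put $\lambda=\sqrt{\ell/n}$ and $\rho=1/(C_0\lambda)$, and suppose that
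\begin{equation}\label{cond}
 \ell\ge C_0\log p,\qquad \min_{j\in S}|\beta_j^*|\ge4C_0\lambda,\qquad n\ge C_0s^2\big(\ell+\log p\,\log^2n\big).
\end{equation}
Then, with probability at least $1-C/p$:
\begin{itemize}
\item[(a)] the solution set of the capped problem is $\mathcal O$;
\item[(b)] $\beta^k\in\mathcal O$ for every $k>1+\log_4s$;
\item[(c)] if the noise is sub-exponential, the solution set of \eqref{prob} is also $\mathcal O$.
\end{itemize}
\end{theorem}

\begin{remark}
{\bf(i)} Parts (a) and (b) need no moment of the noise.

\noindent{\bf(ii)} We do not use the error bounds of \cite[Section 4]{ZPB19}. As stated there, they require an RSC constant above $54s\|X\|_{\max}\max_j\|X_j\|_1/n$. Testing their RSC on a coordinate vector shows that this constant is at most $\|X\|_{\max}\max_j\|X_j\|_1/(2n)$, so the requirement cannot be met.
\end{remark}

\section{Hardness above the square-root threshold}\label{sec5}

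We now show that the last condition in \eqref{cond} cannot be relaxed by any power of $n$, whatever algorithm is used. Fix a rational $\tau\in(0,1)$ and $\eta_0\in(0,\frac14]$, and consider two settings.
\begin{itemize}
\item[{\bf(F)}] $\tau\ne\frac12$, the design is fixed, and the errors are i.i.d.\ normal with variance $1$ and $\tau$-quantile $0$.
\item[{\bf(R)}] The rows of $X$ are i.i.d., with sub-Gaussian norm bounded by an absolute constant. The errors are independent of $X$ and i.i.d.\ from a two-component normal mixture with $\tau$-quantile $0$. The mixture is specified in Lemma \ref{lem-bias} and depends only on $\tau$ and $\eta_0$.
\end{itemize}
Both noise laws are sub-exponential and satisfy Assumption \ref{as-noise}. An instance consists of $\beta^*$ together with $X$ in (F), or with the law of a row in (R). Algorithms may read polynomially many bits of the data.

\begin{theorem}\label{thm-hard}
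Fix $\alpha\in(\frac12,1)$ and one of the two settings. Let $p=n^2$, and let $\ell$ and $M$ be polynomial-time computable sequences with $C_0\log p\le\ell\le n^{o(1)}$ and $M\ge M_0$, where $C_0,M_0$ are large constants. There is a family of instances with $s\asymp n^\alpha$, $\beta_j^*=M$ for $j\in S$, $\|X\|_{\max}\le2$ and
\begin{equation}\label{rip}
 (1-\eta_0)\|\delta\|^2\le\frac3n\|X\delta\|^2\le(1+\eta_0)\|\delta\|^2\qquad\text{for all }\delta\in\mathcal C
\end{equation}
(in (R), with probability tending to one), for which the following hold.
\begin{itemize}
\item[(a)] With probability tending to one, every solution of \eqref{prob} selects at least $n^{(2\alpha-1)/5}$ variables outside $S$.
\item[(b)] Unless ${\rm NP}\subseteq{\rm BPP}$, no randomized polynomial-time algorithm, given $(X,y,\nu,\beta^*)$, returns on every instance with probability at least $2/3$ a point whose objective value in \eqref{prob} is within $n^{(2\alpha-1)/5}$ of the minimum.
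\end{itemize}
Both statements also hold for the capped problem.
\end{theorem}

The proof is in Appendix \ref{appC}.

\begin{remark}
{\bf(i)} These instances satisfy every hypothesis of Theorem \ref{thm-easy} except the last inequality of \eqref{cond}. Since Theorem \ref{thm-easy} applies conditionally on a random design, the exponent $1/2$ is sharp in both settings.

\noindent{\bf(ii)} Given the support of a solution, one linear program gives a solution. Finding that support is therefore hard as well.

\noindent{\bf(iii)} The theorem concerns computing the estimator. It does not say that estimating $\beta^*$ is hard. It also makes no claim for polynomially large $\ell$, or for symmetric noise at the median.
\end{remark}

\section{Conclusions}\label{sec6}

For bounded designs with RSC, regular light-tailed noise, detectable signals and the usual penalty, the zero-norm penalized QR estimator is computed by logarithmically many linear programs when $s$ is below $\sqrt n$ by logarithmic factors. When $s\asymp n^\alpha$ with $1/2<\alpha<1$, this class contains NP-hard families with arbitrarily strong signals. The threshold for median regression with symmetric noise remains open, because the bias used here vanishes in that case.

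\appendix
\section{Preliminary lemmas}\label{appA}

Let $Y\in\R^{n\times d}$ have rank $d$, and let the $\varepsilon_i$ be independent with arbitrary densities $f_i$. Let $\Delta$ be the lexicographically smallest minimizer of $\sum_i\theta_\tau(\varepsilon_i-(Y\Delta)_i)$. Put
\[
 t=Y\Delta,\qquad r=\varepsilon-t,\qquad H=\{i:r_i=0\},\qquad \sigma=({\rm sign}\,r_i)_{i\notin H},
\]
and write $Y_H$ for the rows in $H$. The first lemma is a form of the finite-sample law in \cite{KB78}.

\begin{lemma}\label{lem-law}
Almost surely $|H|=d$, $Y_H$ is invertible, and there is a unique $u$ with $Y^\T u=0$ and $u_i\in\partial\theta_\tau(r_i)$ for all $i$. For a family $\mathcal A$ depending only on $Y$ and $\tau$, the law of $(H,\sigma,\varepsilon_H)$ is
\begin{equation}\label{law}
 \I_{\{(H,\sigma)\in\mathcal A\}}\prod_{i\in H}f_i(t_i)\prod_{\sigma_i<0}F_i(t_i)\prod_{\sigma_i>0}(1-F_i(t_i))\,d\varepsilon_H,
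 \qquad t=YY_H^{-1}\varepsilon_H .
\end{equation}
Given $(H,\sigma,\varepsilon_H)$, the other errors are independent, and each has its own law conditioned on the side $\sigma_i$ of $t_i$.
\end{lemma}
\begin{proof}
The point $\Delta$ is a vertex of the compact polytope of minimizers, so the rows in $H$ span $\R^d$. Since the errors have densities, almost surely no fit through $d$ independent rows passes through another observation. The optimality condition gives $u$, and $Y^\T u=0$ determines $u_H$.

Near such a fit, the increments of the objective depend only on $(H,\sigma)$. By convexity, being the lexicographically smallest minimizer is a local property. It is therefore equivalent to $(H,\sigma)\in\mathcal A$ for a deterministic family $\mathcal A$. For $(H,\sigma)\in\mathcal A$, this pattern occurs exactly when ${\rm sign}(\varepsilon_i-t_i)=\sigma_i$ for all $i\notin H$. Both claims follow from independence.
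\end{proof}

Formula \eqref{law} has total mass one for every choice of noise laws. Comparing two choices gives an exponential inequality in which $t$ is treated as if it were deterministic. A related change of measure is used for stopping sets in stochastic geometry \cite{Zuyev99}.

\begin{lemma}\label{lem-tilt}
Put $\xi_i:=\tau-u_i-F_i(t_i)$.
\begin{itemize}
\item[(a)] For every $b\in\R^n$, $\E\exp\big(\langle b,\xi\rangle-\|b\|^2/8-d\|b\|_\infty\big)\le1$.
\item[(b)] Under Assumption \ref{as-noise}, let $\Gamma=8\overline f/(\tau(1-\tau))$ and $\underline t=\min(1/\Gamma,\overline t/2)$. If $\|b\|_\infty\le\frac12$, then
\[
 \E\Big[\I_{\{\|t\|_\infty<\underline t\}}\exp\Big(\sum_i(b_i+\Gamma|b_i|t_i)\xi_i-\|b\|^2/2\Big)\Big]\le1 .
\]
\end{itemize}
\end{lemma}
\begin{proof}
For bounded, Lipschitz, nondecreasing functions $\varphi_i$, put
\[
 m_i=\log(1-F_i+F_ie^{\varphi_i}),\qquad \widetilde F_i=F_ie^{\varphi_i-m_i}.
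\]
Then $\widetilde F_i$ is a distribution function with density
$\widetilde f_i=e^{\varphi_i-2m_i}\big(f_i+F_i(1-F_i)\varphi_i'\big)$.
Let $\mathcal R$ be the ratio of \eqref{law} for $(\widetilde F_i)$ to \eqref{law} for $(F_i)$. Then $\E\mathcal R\le1$.

Evaluate all functions at $t_i$, and put $\pi_i=\tau-u_i\in[0,1]$. For $i\notin H$ we have $\pi_i=\I_{\{r_i<0\}}$, and the $i$th factor of $\mathcal R$ is $e^{\varphi_i\pi_i-m_i}$. Since $m_i$ lies between $0$ and $\varphi_i$, the factor for $i\in H$ is at least
\begin{equation}\label{factor}
 e^{\varphi_i\pi_i-m_i}\cdot e^{-|\varphi_i|}\big(1+F_i(1-F_i)\varphi_i'/f_i\big).
\end{equation}
Hoeffding's lemma gives $m_i\le F_i\varphi_i+\varphi_i^2/8$, and hence $\varphi_i\pi_i-m_i\ge\varphi_i\xi_i-\varphi_i^2/8$. Taking $\varphi_i\equiv b_i$ proves (a).

For (b), take $\varphi_i(z)=b_i+\Gamma|b_i|\max(-\underline t,\min(z,\underline t))$, so that $|\varphi_i|\le2|b_i|\le1$. For $|t_i|<\underline t$ we have $F_i(1-F_i)\ge\tau(1-\tau)/2$. The last bracket in \eqref{factor} is then at least $1+4|b_i|\ge e^{2|b_i|}$, so the rows in $H$ cause no loss.
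\end{proof}

\begin{lemma}\label{lem-gain}
Let $X$ be arbitrary, and let the noise be sub-exponential and satisfy Assumption \ref{as-noise}. With probability at least $1-C/p$,
\[
 L(\beta^*)-L(\beta^*+\delta)\le C\|\delta\|_0\log p\qquad\text{for all }\delta\in\R^p .
\]
\end{lemma}
\begin{proof}
Put $g_i(z)=\theta_\tau(\varepsilon_i)-\theta_\tau(\varepsilon_i-z)$ and $\underline\tau=\min(\tau,1-\tau)$. For $|z|\le2K_0/\underline\tau$, we have $|g_i(z)|\le|z|$ and $\E g_i(z)=-\int_0^z(F_i-\tau)\le-cz^2$. For all $z$, we have $g_i(z)\le2|\varepsilon_i|-\underline\tau|z|$. Hoeffding's lemma in the first range, and Jensen's inequality outside it, give a constant $c'>0$ with $\E e^{c'g_i(z)}\le1$ for all $z$. Thus $\Pr(\sum_ig_i(z_i)>x)\le e^{-c'x}$ for each fixed $z\in\R^n$.

With probability at least $1-1/p$, $\|\varepsilon\|_1\le Cp$. On this event $\sum_ig_i(z_i)\ge0$ forces $\|z\|_1\le Cp$. In the span of $k$ columns, this ball has an $\ell_1$-net of radius $1$ with at most $(Cp)^k$ points. The sum is $1$-Lipschitz in $\ell_1$. A union bound over the nets, the supports and $k\ge1$ completes the proof.
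\end{proof}

\section{Proof of Theorem \ref{thm-easy}}\label{appB}

The hypotheses of Theorem \ref{thm-easy} are in force, and no constant below depends on $C_0$. Put $\lambda_0=\sqrt{\log p/n}$, so that $s\lambda_0\le C_0^{-1/2}$. Apply Appendix \ref{appA} with $Y=X_S$ to obtain $\Delta,t,r,u$. Let $\beta^o=\beta^*+\Delta\in\mathcal O$, with $\Delta$ extended by zeros. Define
\[
 D^o(\delta):=\sum_i\big[\theta_\tau(r_i-x_i^\T\delta)-\theta_\tau(r_i)+u_ix_i^\T\delta\big].
\]
Define $D^*$ in the same way with $(r,u)$ replaced by $(\varepsilon,-\xi^0)$, where $\xi_i^0=\I_{\{\varepsilon_i<0\}}-\tau$. Both functions are convex, vanish at $0$ and have nonnegative summands.

The next lemma applies Maurey's empirical method one level at a time, as in work on restricted isometries \cite{RV08,HR17}.

\begin{lemma}\label{lem-curv}
Write $\varrho=\|X\delta\|/\sqrt n$. With probability at least $1-C/p$,
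\[
 D(\delta)\ge cn\varrho\min(\varrho,s^{-1/2})\qquad\text{for all }\delta\in\mathcal C\text{ with }\varrho\ge\varrho_*:=Cs\log p\log n/n
\]
holds for $D=D^*$, and it holds for $D=D^o$ whenever $\|t\|_\infty<\underline t$.
\end{lemma}
\begin{proof}
For an integer $q\ge1$, let $\mathcal I_q$ consist of the sets $\{i:x_i^\T v>z\}$ with $v\in\mathbb Z^p$, $\|v\|_1\le q$ and $z\in\R$. Then $|\mathcal I_q|\le p^{4q}$. Call $\omega$ a level if $\omega=2^{-j}\overline t\ge1/n$ for an integer $j\ge0$. Let $r$ denote the residual vector defining $D$. We claim that, for all $q$, all $I\in\mathcal I_q$, all levels and both signs,
\begin{equation}\label{count}
 \#\{i\in I:0<\pm r_i\le\omega/2\}\ge c\omega|I|-Cq\log p .
\end{equation}
A sum of independent indicators with mean $m$ exceeds $m/2-x$ with probability at least $1-e^{-x}$. Taking $x=8q\log p$ and a union bound proves \eqref{count} for $r=\varepsilon$.

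The same argument gives $\#\{i\in I:\pm\varepsilon_i>\underline t\}\ge c|I|-Cq\log p$. If $\|t\|_\infty<\underline t$, these indices have $\sigma_i=\pm1$. Now condition on $(H,\sigma,\varepsilon_H)$. By Lemma \ref{lem-law}, the events $|r_i|\le\omega/2$ for $i\notin H$ are independent, each with probability at least $\underline f\omega/2$. A second union bound proves \eqref{count} for the oracle residuals.

Let $\delta\in\mathcal C$ and $z=X\delta$. Then $\|z\|_\infty\le B\|\delta\|_1\le C\sqrt s\varrho$. Suppose first that $\varrho_*\le\varrho\le c's^{-1/2}$, with $c'$ so small that $\|z\|_\infty\le\overline t$. Fix a level $\omega\in[\varrho/8,\|z\|_\infty]$. Sample $q=\lceil Cs\varrho^2\omega^{-2}\log n\rceil$ signed coordinate vectors independently, with probabilities $|\delta_j|/\|\delta\|_1$ and the signs of $\delta$. Let $v$ be their sum. By Hoeffding's inequality, some outcome satisfies
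\[
 \big\|q^{-1}\|\delta\|_1Xv-z\big\|_\infty<\omega/2 .
\]
Hence there are sets $I_\omega^\pm\in\mathcal I_q$ with
$\{\pm z_i\ge2\omega\}\subseteq I_\omega^\pm\subseteq\{\pm z_i>\omega\}$.

If $i\in I_\omega^\pm$ and $0<\pm r_i\le\omega/2$, the $i$th summand of $D(\delta)$ is $|z_i|-|r_i|\ge|z_i|/2$. The levels below $|z_i|$ sum to at most $2|z_i|$. Summing \eqref{count} over the levels in $[\varrho/8,\|z\|_\infty]$ with weights $\omega$ therefore gives
\[
 4D(\delta)\ge c\sum_\omega\omega^2\,\#\{i:|z_i|\ge2\omega\}-Cs\varrho\log p\log n .
\]
Each $i$ with $|z_i|\ge\varrho/2$ contributes at least $z_i^2/16$ to the sum, and these indices carry at least $\frac34$ of $\|z\|^2=n\varrho^2$. Thus $D(\delta)\ge cn\varrho^2$ if the constant in $\varrho_*$ is large. The range $[\varrho_*,c's^{-1/2}]$ is nonempty by \eqref{cond}, and convexity along rays handles larger $\varrho$.
\end{proof}

\begin{lemma}\label{lem-score}
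With probability at least $1-C/p$, we have $\|t\|_\infty<\underline t$, $\|\Delta\|_\infty\le C_1\lambda_0$ and $\|X^\T u\|_\infty\le C_1n\lambda_0$.
\end{lemma}
\begin{proof}
{\it Step 1: a first bound.} Let the columns of $Q$ be an orthonormal basis of the range of $X_S$. Its rows satisfy $\|q_i\|^2\le B^2s/(\kappa n)$. Hoeffding's inequality in Hilbert space \cite{Pinelis94} gives $\|Q^\T\xi^0\|\le C\sqrt{s\log p}$. Since $L(\beta^o)\le L(\beta^*)$, we have $D^*(\Delta)\le\|Q^\T\xi^0\|\|t\|$. Lemma \ref{lem-curv} and \eqref{cond} now yield
\begin{equation}\label{first}
 \|t\|\le C\sqrt{s\log p},\qquad \|t\|_\infty\le Cs\lambda_0<\underline t .
\end{equation}

{\it Step 2: linear forms.} Fix at most $3p$ deterministic vectors $a\in\R^n$ with $\|a\|\le C\sqrt n$ and $\|a\|_\infty\le C\sqrt s$. Apply Lemma \ref{lem-tilt}(b) with $b=\pm\lambda_0a$. By Markov's inequality and a union bound, all of them satisfy
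\begin{equation}\label{lin}
 |\langle a,\xi\rangle|\le Cn\lambda_0+\Gamma\Big|\sum_i|a_i|t_i\xi_i\Big| .
\end{equation}
We split $\xi=\xi^0+(\xi-\xi^0)$ in the last sum. Hoeffding's inequality in Hilbert space and \eqref{first} give
\[
 \Big|\sum_i|a_i|t_i\xi_i^0\Big|\le\|t\|\,\Big\|\sum_i|a_i|\xi_i^0q_i\Big\|\le Cs\log p\le Cn\lambda_0 .
\]
For the second part, $|\xi_i-\xi_i^0|\le\I_{\{|\varepsilon_i|\le|t_i|\}}+\overline f|t_i|$, including for $i\in H$. The scalar and matrix Chernoff bounds \cite{Tropp12} show that, for every level $\omega\ge s\log p/n$,
\[
 \sum_{|\varepsilon_i|\le\omega}a_i^2\le Cn\omega,\qquad \Big\|\sum_{|\varepsilon_i|\le\omega}q_iq_i^\T\Big\|\le C\omega .
\]
Take the smallest such level with $\omega\ge\|t\|_\infty$. By the Cauchy--Schwarz inequality, the second part is at most $C\sqrt n\,\omega\|t\|\le Cn\lambda_0(1+\sqrt s\|t\|_\infty)$.

Let $\Lambda={\rm Diag}(f_i(0))$. We have $|F_i(t_i)-\tau-f_i(0)t_i|\le\overline ft_i^2$ and $\sum_i|a_i|t_i^2\le\|a\|\|t\|\|t\|_\infty$. Inserting the definition of $\xi$ into \eqref{lin}, we obtain
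\begin{equation}\label{key}
 |\langle a,u\rangle+\langle a,\Lambda t\rangle|\le Cn\lambda_0(1+\sqrt s\|t\|_\infty).
\end{equation}

{\it Step 3: the choice of vectors.} Put $\Sigma=X_S^\T\Lambda X_S/n\succeq\underline f\kappa I$. For a unit vector $v\in\R^S$, the vector $a=X_S\Sigma^{-1}v$ has the required norms. It satisfies $\langle a,u\rangle=0$ and $\langle a,\Lambda t\rangle=nv^\T\Delta$. Letting $v$ run over the normalized nonzero rows of $X_S$ gives
\[
 \sqrt s\|t\|_\infty\le Cs\lambda_0(1+\sqrt s\|t\|_\infty).
\]
For large $C_0$ this implies $\sqrt s\|t\|_\infty\le1$. The coordinate vectors $v$ then give the bound on $\|\Delta\|_\infty$.

Finally, take $a=X_j-X_Sv_j$, where $X_Sv_j$ is the $\Lambda$-orthogonal projection of $X_j$ onto the range of $X_S$. Then $\|X_Sv_j\|\le C\sqrt n$, so $\|v_j\|\le C$ and $a$ has the required norms. Here $\langle a,\Lambda t\rangle=0$ and $\langle a,u\rangle=X_j^\T u$, so \eqref{key} gives the last bound.
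\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-easy}.}
Put $c_2=C_1/\sqrt{C_0}$. For large $C_0$ we have $c_2\le\frac18$ and $\min_{j\in S}|\beta_j^o|\ge3C_0\lambda$. Since $X_S^\T u=0$, the two lemmas give a constant $c_1\in(0,1]$ with
\begin{align}
 L(\beta^o+\delta)-L(\beta^o)&\ge D^o(\delta)-c_2n\lambda\|\delta_{S^c}\|_1&&\text{for all }\delta,\label{basic}\\
 D^o(\delta)&\ge c_1n\|\delta\|\min(\|\delta\|,s^{-1/2})&&\text{for }\delta\in\mathcal C,\ \|\delta\|\ge\lambda .\label{curv}
\end{align}
In \eqref{curv} we used $\varrho_*\le\sqrt\kappa\lambda$, which follows from \eqref{cond}. Note also that $s\lambda\le C_0^{-1/2}$.

\medskip
(a) Let $\beta=\beta^o+\delta$ be feasible, with objective value at most that of $\beta^o$. Then $\delta\in\mathcal C$. Suppose that $\beta$ selects $j_+\le2s$ variables outside $S$ and omits $j_-$ variables of $S$. By \eqref{basic},
\begin{equation}\label{compare}
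 D^o(\delta)\le c_2n\lambda\sqrt{j_+}\|\delta\|+n\lambda^2(j_--j_+),\qquad
 j_-\le\min\Big(s,\frac{\|\delta\|^2}{(3C_0\lambda)^2}\Big).
\end{equation}
The bound on $D^o(\delta)$ is at most $3n\lambda\sqrt s\|\delta\|$, so \eqref{curv} forces $\|\delta\|<s^{-1/2}$. From \eqref{compare} we also get
\[
 0\le D^o(\delta)\le n\|\delta\|^2\big(c_2^2/2+(3C_0)^{-2}\big)-n\lambda^2j_+/2 .
\]
For large $C_0$, this and \eqref{curv} force $\|\delta\|<\lambda$. Then $j_-=0$ by \eqref{compare}, and $j_+=0$ by the last display. Thus $\beta$ has support $S$ and belongs to $\mathcal O$. This argument applies in particular to every point of $\mathcal O$, so all those points have the same objective value.

\medskip
(b) Let $J_k=\{j\notin S:w_j^{k-1}>\frac12\}$, $M_k=\{j\in S:w_j^{k-1}<1\}$ and $m_k=|J_k|+|M_k|$. Initially $J_1=\emptyset$ and $m_1=s$. Suppose that $|J_k|\le s/2$, and put $\delta=\beta^k-\beta^o$. Optimality of $\beta^k$ and \eqref{basic} give
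\begin{equation}\label{stage}
 D^o(\delta)+\tfrac38n\lambda\|\delta_{(S\cup J_k)^c}\|_1\le n\lambda\|\delta_{M_k\cup J_k}\|_1\le n\lambda\sqrt{m_k}\|\delta\| .
\end{equation}
Hence $\|\delta\|_1\le\frac{11}3\sqrt{1.5s}\,\|\delta\|$, and $\delta\in\mathcal C$. By \eqref{curv}, $\|\delta\|\le c_1^{-1}\lambda\sqrt{\max(1,m_k)}$. By \eqref{weights}, each $j\in J_{k+1}\cup M_{k+1}$ has $|\delta_j|>1/\rho=C_0\lambda$. For large $C_0$ it follows that
\[
 m_{k+1}\le\tfrac14\max(1,m_k).
\]
The induction therefore continues, and $m_k=0$ for $k>1+\log_4s$. For such $k$, \eqref{stage} gives $\beta^k_{S^c}=0$. The coordinates in $S$ are unpenalized, so $\beta^k\in\mathcal O$.

\medskip
(c) Suppose that $\|\beta\|_0=j>2s$ and that the objective value at $\beta$ is at most that at $\beta^*$. Lemma \ref{lem-gain} gives $\ell(j-s)\le C(j+s)\log p$, which is impossible for large $C_0$. The cap is therefore inactive. \hfill$\Box$

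\section{Proof of Theorem \ref{thm-hard}}\label{appC}

For a graph $G$, let ${\rm mis}(G)$ be the largest size of an independent set. We use the following theorem \cite{BK99}: there is a constant $c_3>0$ such that it is NP-hard to approximate ${\rm mis}(G)$ within an additive error $c_3K$ on graphs with $K$ vertices and maximum degree at most three. We may assume that $c_3\le\frac18$.

Given such a graph, we take $n$ polynomial in $K$ with
\begin{equation}\label{sizes}
 s\asymp n^\alpha,\qquad K\asymp n^{(2\alpha-1)/4},\qquad\text{so that}\qquad K^2\ell=o(s^2/n),\quad s\ell=o(n).
\end{equation}
The rows will form three blocks. In (F), each block has $n/3$ rows. In (R), each row chooses its block independently and uniformly, and we condition on block sizes equal to $(1+o(1))n/3$. Write $f$ and $F$ for the density and distribution function of the noise, and put $f_0=f(0)$.

The first block produces the bias. For its design matrix $U$, which has $s$ columns, put $L_1(\Delta)=\sum_i\theta_\tau(\varepsilon_i-(U\Delta)_i)$.

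\begin{lemma}\label{lem-bias}
Fix $\vartheta\in(0,1)$. In (F), and in (R) for a suitable mixture, there are an efficiently samplable $\pm1$ matrix $U$ and a number $\mu$, equal to a nonzero constant times $s/n$, with the following properties. With probability tending to one,
\begin{itemize}
\item[(a)] $\|3U^\T U/n-I\|=o(1)$, and $\|U\Delta\|_1\ge cn\|\Delta\|_\infty$ for all $\Delta$;
\item[(b)] every $\Delta$ with $L_1(\Delta)\le\min L_1+K^2\ell$ satisfies $|\Delta_1-\mu|\le\vartheta|\mu|$.
\end{itemize}
\end{lemma}
\begin{proof}
{\it Setting (F).} Take $s$ to be a power of two and $n=3ms$, so that $m=o(s)$. Let $\mathsf H$ be an $s\times s$ Hadamard matrix with first column $\mathbf 1$, and let $U$ repeat each row of $\mathsf H$ exactly $m$ times. Then $U^\T U=msI$, which gives (a).

In the coordinates $\mathsf H\Delta$, the function $L_1$ is a sum of $s$ independent location problems. Suppose that $m\tau\notin\mathbb Z$, and put $k=\lceil m\tau\rceil$ and $\phi=k-m\tau$. Each problem is solved by its $k$th order statistic $\varepsilon_{(k)}$, where the one-sided slopes are $\phi-1$ and $\phi$. So the minimizer $\overline\Delta$ satisfies
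\begin{equation}\label{sharp}
 L_1(\Delta)-\min L_1\ge\min(\phi,1-\phi)\|\mathsf H(\Delta-\overline\Delta)\|_1\ge cs|\Delta_1-\overline\Delta_1| ,
\end{equation}
and $\overline\Delta_1$ is the average of the $s$ order statistics.

Let $\mathsf Q=F^{-1}$. Expanding $\mathsf Q$ around $\tau$ at the ${\rm Beta}(k,m+1-k)$ variable $F(\varepsilon_{(k)})$ gives
\[
 m\,\E\varepsilon_{(k)}=b_0+o(1),\qquad b_0:=\mathsf Q'(\tau)(\phi-\tau)+\tfrac12\mathsf Q''(\tau)\tau(1-\tau),
\]
and ${\rm Var}\,\varepsilon_{(k)}=O(1/m)$. The tails are negligible here, since the beta variable leaves a fixed neighborhood of $\tau$ with exponentially small probability and $\E\varepsilon_{(k)}^4=O(m)$.

As $\tau\ne\frac12$, its denominator is at least $3$, so $\phi$ can take at least two nonzero values. Restrict $m$ to a residue class for which $b_0\ne0$, and put $\mu=b_0/m$. The variance of $\overline\Delta_1$ is $O(1/(ms))=o(\mu^2)$, so $\overline\Delta_1=(1+o_P(1))\mu$. Now (b) follows from \eqref{sharp} and \eqref{sizes}.

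\medskip
{\it Setting (R).} Let $U=[\mathbf 1\ \,Y]$, where $Y$ has $N=(1+o(1))n/3$ rows and independent uniform signs. The first part of (a) is a standard singular value bound \cite{Ver18}. For the second, Khintchine's inequality gives $\E\|U\Delta\|_1\ge cN\|\Delta\|$. Symmetrization and contraction \cite{LT91} bound the deviation over the unit ball by $O_P(\sqrt{Ns})$.

Take the noise law $\tau'N(-T,1)+(1-\tau')N(2T,1)$, with $\tau'$ chosen so that $F(0)=\tau$. Put
\[
 \Theta=\frac{\tau(1-\tau)f'(0)}{2f_0^2},\qquad \mu=-\frac{3\Theta s}{f_0n}.
\]
As $T\to\infty$, we have $f_0\to0$ and $f'(0)/f_0\sim-T$. Fix $T$ so that $|\Theta|\ge7/\vartheta$.

Fix an intercept $v=O(s/n)$, and apply Appendix \ref{appA} to $Y$ and the errors $\varepsilon_i-v$. This gives a fitted vector $t$ and a dual vector $u$. We claim that, with probability tending to one,
\begin{equation}\label{slope}
 \big|\langle\mathbf 1,u\rangle+Nf_0v+\Theta s\big|\le2s .
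\end{equation}

We first linearize the fit. Put $\psi_i=\tau-\I_{\{\varepsilon_i<0\}}$ and $z=v\mathbf 1+Y\delta$, where $\|\delta\|\le C'\sqrt{s/n}$ for any fixed $C'$. Write
\[
 \theta_\tau(\varepsilon_i-z_i)=\theta_\tau(\varepsilon_i)-\psi_iz_i+g_i .
\]
The remainder $g_i$ is $1$-Lipschitz in $z_i$ and satisfies $0\le g_i\le(|z_i|-|\varepsilon_i|)_+$. Its total mean is $Nf_0\|\delta\|^2/2+o(s)$.

Fix $\omega>0$. For the rows with $|\varepsilon_i|\le\omega$, symmetrization and contraction bound the expected supremum of the centered sum by $C\sqrt\omega\,s+o(s)$. Among the other rows, only those in $I=\{i:|z_i|>\omega\}$ contribute. A union bound gives $\|Y_I\|^2\le C(s+|I|\log n)$ for all row sets $I$. Therefore
\[
 \sum_{i\in I}z_i^2\le Cs^2/n+o(1)|I|,\qquad |I|\le\omega^{-2}\sum_{i\in I}z_i^2 .
\]
These rows thus contribute $O(s^2/(n\omega))=o(s)$, uniformly in $\delta$. Their mean contribution is at most $\omega^{-2}\sum_i\E|z_i|^3=o(s)$. Letting $\omega\downarrow0$, the objective equals
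\[
 {\rm const}-\langle Y^\T\psi,\delta\rangle+Nf_0\|\delta\|^2/2+o_P(s)
\]
uniformly on the ball. By convexity, $\|t-t^{\rm lin}\|^2=o_P(s)$, where $t^{\rm lin}=YY^\T\psi/(Nf_0)$.

Given $\psi$, the coordinates of $Y^\T\psi$ are i.i.d.\ and sub-Gaussian with variance $\|\psi\|^2$. Given $Y$, the vector $t^{\rm lin}$ is linear in the independent bounded variables $\psi_i$. The law of large numbers, Hoeffding's inequality and Chebyshev's inequality give, respectively,
\[
 \|t^{\rm lin}\|^2=(1+o_P(1))\frac{s\tau(1-\tau)}{f_0^2},\qquad
 \|t^{\rm lin}\|_\infty=o_P(1),\qquad \langle\mathbf 1,t^{\rm lin}\rangle=O_P(\sqrt s).
\]
The projection of $\mathbf 1$ onto the range of $Y$ has norm $O_P(\sqrt s)$, so $\langle\mathbf 1,t\rangle=o_P(s)$. Now use
\[
 F(z)-\tau=f_0z+\tfrac12f'(0)z^2+O(\min(|z|^3,z^2)).
\]
At $z=v+t_i$, the remainders sum to $O(\sum_i|v+t_i^{\rm lin}|^3+\|t-t^{\rm lin}\|^2)=o_P(s)$. Hence
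\[
 \sum_i\big(F(v+t_i)-\tau\big)=Nf_0v+\Theta s+o_P(s).
\]
Lemma \ref{lem-tilt}(a), applied conditionally on $Y$ with $b=\pm N^{-1/2}\mathbf 1$, shows that this sum differs from $-\langle\mathbf 1,u\rangle$ by at most $s+O_P(\sqrt N)$. Since $\sqrt N=o(s)$, \eqref{slope} follows.

Because $Y^\T u=0$, the number $-\langle\mathbf 1,u\rangle$ is a subgradient at $v$ of the convex function $v\mapsto\min\{L_1(\Delta):\Delta_1=v\}$. By \eqref{slope}, it is at least $s$ at $v=\mu+\vartheta|\mu|/2$ and at most $-s$ at $v=\mu-\vartheta|\mu|/2$. So $|\Delta_1-\mu|>\vartheta|\mu|$ implies $L_1(\Delta)-\min L_1\ge s\vartheta|\mu|/2\asymp s^2/n$. This proves (b).
\end{proof}

\begin{lemma}\label{lem-graph}
Let $A$ be the adjacency matrix of $G$, and let $0<\eta\le\frac19$. For a vertex set $J$, put $\chi(J)=\mathbf 1^\T(I+\eta A_{JJ})^{-1}\mathbf 1$. Then
\[
 (1+\eta)\chi(J)-|J|\le\eta\min(|J|,{\rm mis}(G)),
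\]
with equality when $J$ is independent.
\end{lemma}
\begin{proof}
Let $J$ span $e$ edges. Then $\mathbf 1^\T A_{JJ}\mathbf 1=2e$, $\|A_{JJ}\mathbf 1\|^2\le6e$ and
\[
 (I+\eta A_{JJ})^{-1}\preceq I-\eta A_{JJ}+\frac{\eta^2}{1-3\eta}A_{JJ}^2 .
\]
Thus $\chi(J)\le|J|-\eta e$, and the left side of the claim is at most $\eta(|J|-e)$. Deleting one endpoint of each edge shows that $|J|-e\le{\rm mis}(G)$. If $e=0$, then $\chi(J)=|J|$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm-hard}.}
{\it Step 1: the design.} Fix a rational $\zeta>0$ with $7\zeta^2\le\eta_0$. Put $\eta=\zeta^2/(1+3\zeta^2)$ and $\vartheta=\eta c_3/42$, and take $U$ and $\mu$ from Lemma \ref{lem-bias}.

Give each vertex three labels: its incident edges, supplemented by private labels if necessary. Let $P$ have one row for each vertex and each label, so at most $4K$ rows, and one column for each vertex. The column of a vertex has entry $1$ in its own row, entries $\zeta$ in the rows of its labels, and zeros elsewhere. Let $h^0$ equal $b$ on the vertex rows and $0$ on the label rows, where $b>0$ is given by
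\[
 f_0nb^2/6=(1+\eta)(1+3\zeta^2)\ell .
\]
Then $P^\T P=(1+3\zeta^2)(I+\eta A)$ and $P^\T h^0=b\mathbf 1$. With $q(h):=f_0n\|h\|^2/6$, we have $K\ell\le q(h^0)\le2K\ell$ and
\begin{equation}\label{ls}
 \min_{{\rm supp}\,\gamma\subseteq J}q(P\gamma-h^0)=q(h^0)-(1+\eta)\ell\,\chi(J).
\end{equation}

Let $W$ and $R$ be independent random sign matrices, and let $e_1$ be the first coordinate vector of $\R^s$. Define
\[
 X=\begin{pmatrix}U&0&0\\-\mu^{-1}Wh^0e_1^\T&WP&0\\0&0&R\end{pmatrix},
 \qquad \beta^*=(M\mathbf 1,0,0),
\]
where $R$ brings the number of columns to $p=n^2$. By \eqref{sizes},
\[
 \|\mu^{-1}Wh^0\|_\infty\le Kb/|\mu|=O(K\sqrt{n\ell}/s)=o(1).
\]
Hence $\|X\|_{\max}\le2$. In (R), the rows are i.i.d.\ with bounded sub-Gaussian norm.

With probability tending to one, $\|3W^\T W/n-I\|=o(1)$. The matrix deviation inequality \cite{Ver18} also gives $3\|R\delta\|^2/n=\|\delta\|^2+o(1)$, uniformly over $\|\delta\|\le1$ and $\|\delta\|_1\le5\sqrt s$. The eigenvalues of $P^\T P$ lie in $[1,1+6\zeta^2]$, so \eqref{rip} follows. In (F), the instances are the draws of $W$ and $R$ with these properties.

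\medskip
{\it Step 2: the second block is quadratic.} The last block of the problem separates from the other two. Write the first two parts of $\beta$ as $(M\mathbf 1+\Delta,\gamma)$. Up to a constant, they contribute
\[
 \Psi(\Delta,\gamma)=L_1(\Delta)+L_2\big(P\gamma-(\Delta_1/\mu)h^0\big)+\ell\|M\mathbf 1+\Delta\|_0+\ell\|\gamma\|_0
\]
to $L+\ell\|\cdot\|_0$. Here $L_2(h)=\sum_i[\theta_\tau(\varepsilon_i-(Wh)_i)-\theta_\tau(\varepsilon_i)]$, summed over the second block.

On the ball $\|h\|\le3\|h^0\|$ we have $\|Wh\|_\infty=O(K\sqrt{\ell/n})=o(1)$. So, given $W$, the mean of $L_2(h)$ is $(1+o(1))q(h)$. Symmetrization and contraction bound the deviation over this ball by $O_P(\|h^0\|\sqrt{nK})=O_P(K\sqrt\ell)$. Using convexity and $L_2(0)=0$ outside the ball, we obtain, uniformly in $h$,
\begin{equation}\label{quad}
 \begin{aligned}
 L_2(h)&=q(h)+o_P(K\ell)&&\text{if }\|h\|\le3\|h^0\|,\\
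 L_2(h)&\ge9q(h^0)-o_P(K\ell)&&\text{otherwise.}
 \end{aligned}
\end{equation}

\medskip
{\it Step 3: the optimal value.} All statements in this step hold with probability tending to one. Let $\overline\Delta$ minimize $L_1$, and put $\overline\Psi=\Psi(\overline\Delta,0)$. By Lemma \ref{lem-bias} and \eqref{quad}, the $L_2$ term of $\overline\Psi$ is within $3\vartheta q(h^0)+o(K\ell)$ of $q(h^0)$.

Consider any point with $\Psi(\Delta,\gamma)\le\overline\Psi$. Then
\[
 L_1(\Delta)\le\min L_1+s\ell+O(K\ell)=O(n).
\]
If $M+\Delta_j=0$ for some $j$, Lemma \ref{lem-bias}(a) gives $L_1(\Delta)\ge cnM-O(n)$. This is impossible for large $M_0$. So every such point, including $(\overline\Delta,0)$, selects all of $S$. The penalties on $S$ therefore cancel, and $L_1(\Delta)\le\min L_1+O(K\ell)$. Lemma \ref{lem-bias}(b) now gives $|\Delta_1/\mu-1|\le\vartheta$.

By \eqref{quad}, the vector $h=P\gamma-(\Delta_1/\mu)h^0$ must satisfy $\|h\|\le3\|h^0\|$. Thus $|q(h)-q(P\gamma-h^0)|\le7\vartheta q(h^0)$. Combining \eqref{ls}, \eqref{quad} and Lemma \ref{lem-graph} yields
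\begin{equation}\label{lower}
 \Psi(\Delta,\gamma)-\overline\Psi\ge-\eta\ell\min(\|\gamma\|_0,{\rm mis}(G))-21\vartheta K\ell .
\end{equation}
Conversely, take $\Delta=\overline\Delta$, and let $\gamma$ solve \eqref{ls} for a maximum independent set $J$. Then $\|h\|\le2\|h^0\|$, and the same estimates give the matching upper bound. Therefore
\begin{equation}\label{value}
 \Big|\frac{\overline\Psi-\min\Psi}{\eta\ell}-{\rm mis}(G)\Big|\le\frac{21\vartheta K}{\eta}=\frac{c_3K}2 .
\end{equation}

\medskip
{\it Step 4: conclusion.} Since ${\rm mis}(G)\ge K/4$, inequalities \eqref{lower} and \eqref{value} show that every minimizer has $\|\gamma\|_0\ge K/4-c_3K\ge K/8$. This proves (a).

For (b), given $G$, sample the design and the noise, and run the assumed algorithm. By separation of the last block, its output satisfies
\[
 \Psi\le\min\Psi+\ell\,n^{(2\alpha-1)/5}=\min\Psi+o(K\ell).
\]
Evaluate $\Psi$ at the output, and compute $\overline\Psi$ by linear programming. By \eqref{value}, these two numbers determine ${\rm mis}(G)$ within $c_3K$, with probability at least $2/3-o(1)$.

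This is a polynomial-time procedure. The constants and the normal variables can be generated to any polynomial number of bits. Rounding $y$ changes $L$ by at most the $\ell_1$ norm of the rounding error, uniformly in $\beta$. Rounding $X$ is also harmless, because Step 3 bounds $\Delta$ and $\gamma$ on the relevant level set. Hence ${\rm NP}\subseteq{\rm BPP}$.

Finally, Lemma \ref{lem-gain} and $\ell\ge C_0\log p$ show that the last block is minimized only at zero, with probability tending to one. Every solution of \eqref{prob} then has at most $s+K\le2s$ nonzero entries. The capped problem thus has the same solutions and the same optimal value. \hfill$\Box$

\end{document}
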